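\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\wid}{\mathrm{width}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\cv}{\mathbf{v}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\lav}{\boldsymbol{\lambda}}
\newcommand{\muv}{\boldsymbol{\mu}}
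\newcommand{\zev}{\boldsymbol{\zeta}}

\title{Linear Contextual Bandits with Knapsacks:\\ Tight Regret with Two Oracle Calls per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits with $m$ features, $d$ resources, budget $B$ and horizon $T$. Agrawal and Devanur obtained regret $\tilde O((\OPT/B+1)m\sqrt T)$ for $B>mT^{3/4}$, and later work extended this rate to budgets of order $\sqrt T$. We give an algorithm whose expected regret, for every budget, is
\[
O\Big(m\sqrt{\ln(2d)}\,\big(\sqrt{\OPT}+\OPT/\sqrt B\big)+(\OPT/B+1)\,m^2\ln^5(2mdT)\Big).
\]
The leading term does not involve the horizon or the number of arms, even through a logarithm. For fixed $d$ it matches a lower bound up to a constant factor. The algorithm accesses the arms through two calls per round to a linear optimization oracle, so there may be exponentially many arms. The main new tool is an exploration rule that halves a Gaussian width with $O(m^2)$ random probes. Its analysis uses a bounded trace potential where the usual analysis uses a log-determinant.
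\end{abstract}

\section{Introduction}

In a linear contextual bandit \cite{Auer,oful}, a learner repeatedly sees a feature vector for each of $K$ arms, pulls one arm, and receives a reward whose mean is linear in its features. In many applications a pull also spends resources that are in limited supply \cite{BwK}. Agrawal and Devanur \cite{AD16} combined these two aspects in the problem of \textbf{linear contextual bandits with knapsacks} (linCBwK).

Their guarantee and its successors have three limitations. The regret scales with $\sqrt T$ however small the budget and the attainable reward are. The bounds are tight only up to logarithmic factors. Finally, although the regret does not depend on $K$, the algorithms compute a confidence bound for every arm. We address all three with one algorithm.

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\|\x\|_\Sigma=\sqrt{\x^\top\Sigma\x}$.

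\begin{definition}[linCBwK]
A budget $B>0$ and a horizon $T$ are given. In round $t$, a tuple $\{\x_t(a),r_t(a),\cv_t(a)\}_{a\in[K]}$ is drawn from an unknown distribution $\mathcal D$, independently of the past. It consists of contexts $\x_t(a)\in\Real^m$, rewards $r_t(a)\in[0,1]$ and consumption vectors $\cv_t(a)\in[0,1]^d$. Let $X_t$ be the matrix of contexts. For an unknown vector $\muv_*$ and an unknown matrix $W_*$,
\[
\Ex[r_t(a)\mid X_t]=\muv_*^\top\x_t(a),\qquad \Ex[\cv_t(a)\mid X_t]=W_*^\top\x_t(a).
\]
The contexts, $\muv_*$ and the columns of $W_*$ have norm at most $\sqrt m$. Given $X_t$, the algorithm picks an arm $a_t$ and observes $r_t(a_t)$ and $\cv_t(a_t)$. It may also pick the no-op, whose context, reward and consumption are zero. It must ensure $\sum_t\cv_t(a_t)\le B\ones$.
\end{definition}

In \cite{AD16}, all entries of the contexts, of $\muv_*$ and of $W_*$ lie in $[0,1]$. We call such instances \emph{nonnegative}. They are a special case of the definition above.

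Our algorithm reads $X_t$ only through a \emph{linear optimization oracle}. Given $\uv\in\Real^m$, the oracle returns an arm maximizing $\uv^\top\x_t(a)$, together with its context. Ties are broken by a fixed rule. If the arms are the matchings of a graph, for example, one call is one maximum-weight matching computation.

\begin{definition}[Optimal Static Policy]
A policy $\pi$ maps a context matrix $X$ to a distribution over the arms and the no-op. Write $\Ex_\pi$ for the expectation over $X\sim\mathcal D$ and the context $\x$ chosen by $\pi$. Let $r(\pi)=\Ex_\pi[\muv_*^\top\x]$ and $\cv(\pi)=\Ex_\pi[W_*^\top\x]$. Let $\pi^*$ maximize $r(\pi)$ subject to $T\cv(\pi)\le B\ones$, and put $\OPT=T\,r(\pi^*)$.
\end{definition}

By \cite[Lemma 1]{AD16}, no adaptive policy that respects the budget earns more than $\OPT$ in expectation, even if it knows $\mathcal D$.

\begin{definition}[Regret]
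$\regret(T)=\OPT-\sum_{t=1}^T r_t(a_t)$.
\end{definition}

\subsection{Main results}

For a confidence parameter $\delta\in(0,1/2]$, let
\begin{equation}\label{eq:kappa}
\kappa=\big(m^2+\ln(1/\delta)\big)\ln(8d/\delta),\qquad \ell=12\ln(2mdT/\delta).
\end{equation}
Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

\begin{theorem}\label{th:main}
There is an algorithm for linCBwK, with inputs $m,d,B,T,\delta$, that never exceeds the budget and uses at most two oracle calls and $O(m^3+m^2d)$ arithmetic operations per round. For every $B>0$ and every $\alpha\ge1$, with probability at least $1-\delta/\alpha^2$,
\[
\regret(T)\le O(\alpha)\cdot\Big(\sqrt{\kappa\,\OPT}+\OPT\sqrt{\kappa/B}+\big(\tfrac{\OPT}{B}+1\big)m^2\ell^5\Big).
\]
In particular, taking $\delta=1/2$ and integrating the tail,
\[
\Ex[\regret(T)]= O\Big(m\sqrt{\ln(2d)}\,\Big(\sqrt{\OPT}+\frac{\OPT}{\sqrt B}\Big)+\big(\tfrac{\OPT}{B}+1\big)m^2\ln^5(2mdT)\Big).
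\]
\end{theorem}

\paragraph{Relation to earlier bounds for linCBwK.}
The main theorem of \cite{AD16} assumes $B>mT^{3/4}$ and bounds the regret by
\[
O\Big(\big(\tfrac{\OPT}{B}+1\big)m\sqrt{T\ln(dT/\delta)\ln T}\Big).
\]
Its authors asked whether budgets of order $m\sqrt T$ suffice. Budgets of order $\sqrt T$, up to factors depending on the dimensions and on logarithms, were reached by Li and Stoltz \cite{LS22} for finite context sets, and in general by Chzhen et al.\ \cite{CGLS23} and by Guo and Liu \cite{GL25}. In terms of $\OPT$, $B$ and $T$, all these bounds scale as $(\OPT/B+1)\sqrt T$, which exceeds $\OPT$ when $B<\sqrt T$.

Theorem~\ref{th:main} is nontrivial as soon as $B$ and $\OPT$ exceed $m^2$ by a polylogarithmic factor. It also gives a polynomial gain within the old range. For fixed $m$ and $d$, with $B$ and $\OPT$ of order $T^{0.8}$, the regret drops from $\tilde O(T^{0.5})$ to $O(T^{0.4})$. The form $\sqrt{\OPT}+\OPT/\sqrt B$ is the one that Badanidiyuru, Kleinberg and Slivkins \cite{BwK} found, up to logarithms, for bandits with knapsacks without contexts.

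\paragraph{Optimality of regret bounds.}
The following lower bound is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Let $m\ge3$ and $m^2\le B,V\le T/4$. For every algorithm there is a nonnegative instance with $d=1$, static contexts and $V-1\le\OPT\le V$ on which
\[
\Ex[\regret(T)]=\Omega\big(m\sqrt V+mV/\sqrt B\big).
\]
If $W_*$ may have a negative entry, there is also such an instance with expected regret $\Omega\big(V\min\{1,\,m^2\ln(T/m^2)/B\}\big)$.
\end{theorem}

Thus, for fixed $d$ and for $B$ and $\OPT$ between $m^2\ln^{10}(2mT)$ and $T/4$, the minimax regret with an unrestricted number of arms is
\[
\Theta\big(m\sqrt{\OPT}+m\,\OPT/\sqrt B\big).
\]
The second statement shows that, in the generality of Theorem~\ref{th:main}, the additive term must contain a logarithm of the horizon. We do not determine the right power of that logarithm or the right dependence on $d$. Our absolute constants are large, and we have not tried to reduce them.

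\paragraph{Relation to linear bandits without constraints.}
If nothing is consumed, Theorem~\ref{th:main} gives expected regret $O(m\sqrt T+m^2\ln^5(2mT))$ for i.i.d.\ contexts. The best earlier bound that we know of is $O(m\sqrt{T\ln T})$, due to Hanna, Yang and Fragouli \cite{HYF23a}. For adversarial contexts, the factor $\sqrt{\ln T}$ is necessary in the standard model \cite{LWZ19}. With a linear optimization oracle, Thompson sampling \cite{AG13} and soft elimination \cite{HYF23b} give $\tilde O(m^{3/2}\sqrt T)$. Gopalan \cite{Gop} recently reached the minimax rate with one oracle call per round for stochastic linear bandits on a compact action set. These algorithms do not handle budgets.

\paragraph{Techniques.}
We keep the primal-dual scheme of \cite{AD15,AD16}, in which an online learner prices the resources and a parameter $Z\approx\OPT/B$ converts consumption into reward. Several other ingredients are also borrowed. Keeping a regression design independent of its noise goes back to Auer \cite{Auer}. Designs are judged by their Gaussian width in \cite{KJKJ20,WKJ21}, and exploring in a Gaussian direction is the idea of Thompson sampling. Averaging over contexts to obtain a fixed convex set appears in \cite{HYF23a}. Our search for $Z$ is related to the doubling scheme of \cite{CGLS23}.

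Two ingredients are, to our knowledge, new. First, we merge a block of rounds into one signed observation. Its variance is then governed by what the block earns and spends, for all resources at once. Second, we draw exploration directions from a covariance chosen so that the width halves after $O(m^2)$ blocks, with no logarithmic loss (Lemma~\ref{lem:stage}).

\paragraph{Other related work.}
Contextual bandits with knapsacks have been studied for general policy classes \cite{BLS14,ADL16} and through regression oracles \cite{Han23,SSF23}, with regret polynomial in $K$. Ben Yahmed \cite{BY26} obtains instance-dependent logarithmic regret under non-degeneracy when some constraint violation is allowed.

Proofs that are not in the main text are given in full in the appendix.

\section{Preliminaries}

\subsection{Gaussian Width}

For a seminorm $h$ on $\Real^m$ and a positive semidefinite matrix $\Sigma$, define
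\[
\wid_h(\Sigma)=\Ex\,h(\uv),\qquad \uv\sim N(0,\Sigma).
\]
The next two lemmas follow from standard arguments (Appendix~\ref{app:width}). In both, $c_0$ is an absolute constant.

\begin{lemma}\label{lem:width}
\begin{enumerate}
\item[(a)] $\wid_h(t^2\Sigma)=t\,\wid_h(\Sigma)$ for $t\ge0$. If $\Sigma\preceq\Sigma_1+\Sigma_2$ with $\Sigma_1,\Sigma_2\succeq0$, then $\wid_h(\Sigma)\le\wid_h(\Sigma_1)+\wid_h(\Sigma_2)$.
\item[(b)] For $\uv\sim N(0,\Sigma)$ and every $\x$, we have $\|\x\|_\Sigma\le1.3\,\Ex|\uv^\top\x|$ and $h(\Sigma^{1/2}\x)\le1.3\,\|\x\|\,\wid_h(\Sigma)$.
\item[(c)] For $\uv\sim N(0,\Sigma)$ and $p\ge1$, we have $\|h(\uv)\|_{L^p}\le c_0\sqrt p\,\wid_h(\Sigma)$ and $\Pr\big(h(\uv)\ge\frac12\wid_h(\Sigma)\big)\ge\frac1{11}$.
\end{enumerate}
\end{lemma}

Given observations $(\z_i,y_i)\in\Real^m\times\Real$, the ridge estimate is
\begin{equation}\label{eq:ridge}
\hat\w=\Sigma\sum_i\z_iy_i,\qquad\text{where}\quad\Sigma=\Big(\tfrac1mI+\sum_i\z_i\z_i^\top\Big)^{-1}.
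\end{equation}
For a fixed design, the width of $\Sigma$ controls the error in any seminorm. This fact takes the place of the confidence ellipsoid.

\begin{lemma}\label{lem:ridge}
Fix at most $e^\ell$ vectors $\z_i$, and let $y_i=\w^\top\z_i+\xi_i$ with $\|\w\|\le\sqrt m$. Suppose that the $\xi_i$ are independent and centered, and that
\begin{equation}\label{eq:tail}
\Pr\big(|\xi_i|>\sqrt{2u}+u/\sqrt\ell\big)\le2e^{-u}\qquad\text{for all }u\ge2.
\end{equation}
Then $\|h(\hat\w-\w)\|_{L^p}\le c_0\sqrt p\,\wid_h(\Sigma)$ for every seminorm $h$ and all $1\le p\le\ell$.
\end{lemma}

\subsection{Online Learning}

We price the resources with the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz.

\begin{lemma}[\cite{CMS07}]\label{lem:prod}
Let $\q_1,\q_2,\ldots\in\Real^d$ and $\eta>0$ satisfy $\eta|q_{i,j}|\le1/2$. Put $p_{i,j}=\prod_{i'<i}(1+\eta q_{i',j})$ and $\lambda_{i,j}=p_{i,j}/(1+\sum_{j'}p_{i,j'})$. Then for every $t$,
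\[
\sum_{i\le t}\lav_i^\top\q_i\ \ge\ \max\Big\{0,\ \max_j\sum_{i\le t}(q_{i,j}-\eta q_{i,j}^2)\Big\}-\frac{\ln(d+1)}\eta .
\]
\end{lemma}

Indeed, step $i$ multiplies $1+\sum_jp_{i,j}$ by $1+\eta\lav_i^\top\q_i$, and $z-z^2\le\ln(1+z)\le z$ for $z\ge-1/2$.

\section{Algorithm}

We first solve a normalized problem in which the budget may be slightly overspent.

\begin{assumption}\label{as:norm}
We are given $\nu\in(0,1]$ such that $\rho:=\max\{r(\pi):\cv(\pi)\le\nu\ones\}\le\nu$.
\end{assumption}

Suppose that $B\le T$ and that we know some $Z\ge\OPT/B$. Divide the rewards by $\max\{Z,1\}$ and multiply the consumptions by $\min\{Z,1\}$. This \emph{$Z$-scaled instance} satisfies Assumption~\ref{as:norm}, with the same optimal policy $\pi^*$ and with
\begin{equation}\label{eq:scale}
\nu=\min\{Z,1\}\frac BT,\qquad \frac\rho\nu=\frac{\OPT}{ZB}.
\end{equation}
Section~\ref{sec:Z} shows how to find $Z$ and how to enforce the budget exactly.

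\subsection{Estimates of unknown parameters}\label{sec:est}

Let $\w_0=\muv_*$, and let $\w_1,\ldots,\w_d$ be the columns of $W_*$. Write $\y_t=(y_{t,0},\ldots,y_{t,d})$ for the reward and consumption observed in round $t$. Let $A(X)$ consist of the columns of $X$ and the vector $\zero$, and define the seminorm
\[
\phi_X(\uv)=\max_{\x\in A(X)}|\uv^\top\x|.
\]
Almost surely, $0\le\w_j^\top\x\le1$ for all $j$ and all $\x\in A(X)$. The \emph{excess} and the \emph{gap} of a policy are
\[
\ex(\pi)=\max\big\{0,\ \max_{j\in[d]}v_j(\pi)-\nu\big\},\qquad \Delta(\pi)=\rho-r(\pi)+2\,\ex(\pi).
\]
The gap is convex in $\pi$, and $\Delta(\pi^*)=0$. Following $\pi$ with probability $\nu/(\nu+\ex(\pi))$, and otherwise taking the no-op, is feasible. Since $\rho\le\nu$, this gives the first inequality below, and the other two follow from it:
\begin{equation}\label{eq:gap}
r(\pi)\le\rho+\ex(\pi),\qquad \ex(\pi)\le\Delta(\pi),\qquad \Ex_\pi[\w_j^\top\x]\le\nu+\Delta(\pi)\quad(0\le j\le d).
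\end{equation}

Estimates need to be precise only for policies with a small gap, and they may be useless on rare contexts.

\begin{definition}[Accurate estimates]
Estimates $\hat\w_0,\ldots,\hat\w_d$, with errors $\e_j=\hat\w_j-\w_j$, are \emph{$\beta$-accurate} if
\begin{align}
&\textstyle\Pr_X\big(\max_j\phi_X(\e_j)>1\big)\le\beta,\label{eq:A1}\\
&\Ex_\pi\min\{|\e_j^\top\x|,1\}\le\beta+\Delta(\pi)/100\qquad\text{for all $\pi$ and $j$.}\label{eq:A2}
\end{align}
\end{definition}

The all-zero estimates are $1$-accurate. The algorithm runs in epochs, each of which is meant to halve $\beta$.

\subsection{The core algorithm}\label{sec:core}

Fix a sufficiently large absolute constant $c$. Let $S\ge0$ be the least integer with $2^{-S}\le\sqrt{\kappa\nu/T}$. For each \emph{level} $s=0,\ldots,S$, define an accuracy, a failure probability and a confidence term:
\[
\gamma_s=2^{-s},\qquad \delta_s=\frac{\delta\,8^{s-S}}{20},\qquad L_s=\ln\frac{100d}{\delta_s}.
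\]
Rounds are grouped into \emph{blocks}. A block of level $s$ has a maximum length, a quota, a learning rate and a noise scale:
\[
n_s=\Big\lceil\frac{L_s\nu}{\gamma_s^2}+\frac\ell{\gamma_s}\Big\rceil,\qquad Q_s=n_s\gamma_s,\qquad \eta_s=\frac{\gamma_s}{100(\nu+\gamma_s)},\qquad \sigma_s=\frac{100\,Q_s}{\sqrt{L_s}}.
\]
Finally, let $M_s=\lceil c^5(m^2+\ln(1/\delta_s))\rceil$, $\tau=1/(c^3\ell)$ and $R=2c^7m^2\ell^3$.

A block (Algorithm~\ref{alg:block}) runs the primal-dual method on the current estimates. It adds a bonus $|\thv^\top\x|$, where the vector $\thv$ is called the \emph{probe}, and it ends early if the total bonus reaches the quota. The block is \emph{plain} if $\thv=\zero$ and $\Sigma_0=0$. A block never looks at outcomes.

\begin{algorithm}[ht]
\caption{$\textsc{Block}(s,\thv,\Sigma_0)$}\label{alg:block}
\begin{algorithmic}
\STATE Start a new copy of the learner of Lemma~\ref{lem:prod}, with $\eta=\eta_s$.
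\FOR{each of the next $n_s$ rounds $t$}
\STATE Get $\lav_t$ from the learner, and let $f_t(\x)=|\thv^\top\x|+\hat\w_0^\top\x-2\sum_{j=1}^d\lambda_{t,j}\hat\w_j^\top\x$.
\STATE Let $\x_t$ maximize $f_t$ over $A(X_t)$.
\STATE If $|\thv^\top\x_t|>1$, or $\|\x_t\|_{\Sigma_0}^2>1/\ell$, or $\max_{0\le j\le d}|\hat\w_j^\top\x_t|>2$, reset $\x_t=\zero$.
\STATE Select $\x_t$, and give the learner the gains $q_{t,j}=\hat\w_j^\top\x_t-\nu$.
\STATE If the sum of $|\thv^\top\x_t|$ over the block has reached $Q_s$, end the block.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:core}, $\Sigma$ always denotes the matrix in \eqref{eq:ridge} for the observations recorded so far in the current epoch. The arm selected by a block is played unless it is overridden. An override does not change the state of the block.

\begin{algorithm}[ht]
\caption{Core algorithm, with inputs $\nu,T,\delta$}\label{alg:core}
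\begin{algorithmic}
\STATE Set $\hat\w_0=\dots=\hat\w_d=\zero$.
\FOR{epochs $k=0,\ldots,S-1$}
\STATE Discard all observations, so that $\Sigma=mI$.
\STATE \emph{Screening.} For $\lceil cR/\gamma_k\rceil$ rounds, run plain blocks of level $k$, cutting the last one short. In each round, also draw $\uv\sim N(0,\Sigma)$ and let $\x'$ maximize $\uv^\top\x$ over $A(X_t)$. If $\|\x'\|_\Sigma^2\ge\tau^2/(cm)$, \emph{override}: play $\x'$ and record the observation $(\x',\y_t)$.
\FOR{stages $s=0,\ldots,k$}
\STATE Set $\Sigma_0=\Sigma$.
\FOR{$M_s$ repetitions}
\STATE Draw $\thv\sim N(0,\,c^4L_s\,\Sigma\Sigma_0^{-1}\Sigma)$ and run $\textsc{Block}(s,\thv,\Sigma_0)$.
\STATE Record the single observation $(\z,\y)=\sigma_s^{-1}\sum_{t\in\text{block}}\mathrm{sign}(\thv^\top\x_t)\,(\x_t,\y_t)$.
\ENDFOR
\ENDFOR
\STATE Recompute each $\hat\w_j$ by \eqref{eq:ridge}, using coordinate $j$ of the recorded outcomes.
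\ENDFOR
\STATE Run plain blocks of level $S$ from now on.
\end{algorithmic}
\end{algorithm}

Maximizing $f_t$ takes one oracle call for each of $\thv$ and $-\thv$. In a screening round, the plain block takes one call and finding $\x'$ takes one. So every round uses at most two calls. The remaining work consists of operations on $m\times m$ and $m\times(d+1)$ matrices.

\begin{theorem}\label{th:core}
Suppose that Assumption~\ref{as:norm} holds, $\alpha\ge1$ and $\alpha^2\kappa\le\nu T$. With probability at least $1-\delta/\alpha^2$, Algorithm~\ref{alg:core} satisfies, for all $t\le T$ and $j\in[d]$,
\[
\Big|\sum_{i\le t}y_{i,0}-t\rho\Big|\le\mathcal R,\qquad\sum_{i\le t}y_{i,j}\le t\nu+\mathcal R,\qquad\text{where }\ \mathcal R=O\big(\alpha(\sqrt{\kappa\nu T}+m^2\ell^4)\big).
\]
\end{theorem}

\noindent\emph{(Proof Sketch)} The full proof is in Appendix~\ref{app:core}. It has three steps.

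\paragraph{Step 1:} With $\gamma_s$-accurate estimates, a block of level $s$ has total gap $O(Q_s)$. If some policy with gap at most $\gamma_s$ would collect a large bonus, then the block reaches its quota.

\paragraph{Step 2:} Screening makes the estimates and probes bounded on all but rare contexts. It is the only place where a log-determinant appears, and it affects only the additive term. Stage $s$ then halves the width of $\Sigma$ with respect to the policies of gap at most $\gamma_s$. The reason is the inequality $\Sigma\preceq\frac1{16}\Sigma_0+4\Sigma\Sigma_0^{-1}\Sigma$. Until the width has halved, the probe covariance must itself have large width, so blocks often reach their quota. With constant probability, a block then lowers $\mathrm{tr}(\Sigma_0^{-1}\Sigma)$ by $\Omega(1/m)$. This trace starts at $m$, so $O(m^2)$ such blocks suffice.

\paragraph{Step 3:} The design of an epoch is independent of that epoch's noise, so Lemma~\ref{lem:ridge} converts small width into accuracy. Apart from lower-order terms, stage $s$ costs about $\kappa\nu/\gamma_s$. These costs grow geometrically in $s$, and the last one is balanced against the cost $T\gamma_S$ of the final phase.

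\subsection{Algorithm with $Z$ computation}\label{sec:Z}

By \eqref{eq:scale}, the reward rate of the core algorithm on the $Z$-scaled instance reveals the ratio of $\OPT/B$ to $Z$. We can therefore start from a trivial upper bound on $\OPT/B$ and halve it until a short test run earns enough. Each test spends resources at about the permitted rate $B/T$, which is why no large budget is needed. Let $\Gamma=c_1m^2\ell^4$, where the absolute constant $c_1$ is sufficiently large compared with the constant in Theorem~\ref{th:core}.

\begin{algorithm}[ht]
\caption{Algorithm for linCBwK}\label{alg:full}
\begin{algorithmic}
\STATE Replace $B$ by $\min\{B,T\}$, and set $Z=T/B$.
\STATE \emph{Exit rule.} Once any resource has less than one unit left, play only the no-op. Stop after round $T$.
\LOOP
\STATE \emph{Test.} With $\nu$ as in \eqref{eq:scale} and $T_Z=\lceil\Gamma/\nu\rceil$, run Algorithm~\ref{alg:core} for $T_Z$ rounds on the $Z$-scaled instance, with inputs $\nu$, $T_Z$, $\delta/(2T^2)$.
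\STATE If the total scaled reward exceeds $\frac38\nu T_Z$, leave the loop. Otherwise halve $Z$.
\ENDLOOP
\STATE Run Algorithm~\ref{alg:core} afresh on the $Z$-scaled instance, with inputs $\nu$, $T$, $\delta/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:full}
Suppose $\OPT>0$. Let $N=\min\{B,\OPT\}$ and $\epsilon=\sqrt{\kappa/N}+m^2\ell^5/N$. Algorithm~\ref{alg:full} never exceeds the budget. For every $\alpha\ge1$, its regret is at most $O(\alpha\epsilon)\cdot\OPT$ with probability at least $1-\delta/\alpha^2$.
\end{theorem}

The proof is in Appendix~\ref{app:Z}. Substituting the two possible values of $N$ gives Theorem~\ref{th:main}, since the case $\OPT=0$ is trivial.

\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Concentration Inequalities}

\begin{lemma}\label{lem:conc}
Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted to a filtration, and let $\bar Y_i$ be the conditional mean of $Y_i$ given the past. Fix $\eta\in(0,1]$, $u\ge0$ and a sign. With probability at least $1-e^{-u}$, for all $t$,
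\[
\pm\sum_{i\le t}(Y_i-\bar Y_i)\le\eta\sum_{i\le t}\bar Y_i+\frac u\eta.
\]
\end{lemma}

\begin{proof}
The conditional variance of $Y_i$ is at most $\bar Y_i$, and $e^z\le1+z+z^2$ for $|z|\le1$. Hence $\exp\big(\sum_{i\le t}(\pm\eta(Y_i-\bar Y_i)-\eta^2\bar Y_i)\big)$ is a supermartingale. Apply Ville's maximal inequality.
\end{proof}

We also use Bernstein's inequality. If $\xi$ is a sum of independent centered variables, each bounded by $b$ in absolute value, and $\mathrm{Var}(\xi)\le1$, then $\Pr(|\xi|>\sqrt{2u}+bu)\le2e^{-u}$.

\section{Lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We adapt the van Trees argument \cite{GL95}, which is used for regret bounds in \cite{KZ14}, to an algorithm that may stop early.

Let $k=m-2$. The arms are the points $\av$ of a finite grid in $[0,1]^k$. A hidden point $\zev\in[0,1]^k$ is drawn with density $\prod_i2\sin^2(\pi\zeta_i)$. This density vanishes on the boundary and has Fisher information $4\pi^2<40$ per coordinate. Put $q(\av)=\|\av-\zev\|^2/k\in[0,1]$, so that $\|\nabla_{\zev}q\|^2=4q/k$.

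We use three families of instances. In each, mean rewards are at most $V/T$, and the only informative outcome of a pull is a Bernoulli variable. Its mean $p$ satisfies $\|\nabla_{\zev}p\|^2/(p(1-p))\le I$ for a number $I$ given below. As the grid is refined, $\OPT$ tends to $V$ from below, uniformly in $\zev$. So it suffices to bound from below the \emph{shortfall}, defined as $V$ minus the expected reward averaged over $\zev$.

Let $n$ be the number of pulls, not counting no-ops. If $\Ex n\le3T/4$, the shortfall is at least $V/4$, which implies all the claimed bounds. Otherwise, Markov's inequality gives $\Pr(n\ge t)\ge1/2$ for $t\le\lceil T/2\rceil$.

Given the algorithm's random seed, the event $\{n\ge t\}$ and the $t$-th arm pulled, $\av_t$, are functions of the first $t-1$ Bernoulli outcomes. (If there are fewer pulls, pad them with imaginary pulls of a fixed arm.) Let $f$ be the joint density of $\zev$ and these outcomes, given the seed. Integration by parts and the orthogonality of the score increments give, respectively,
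\[
\Ex\big[\ind_{n\ge t}(\av_t-\zev)^\top\nabla_{\zev}\ln f\big]=k\Pr(n\ge t),\qquad\Ex\|\nabla_{\zev}\ln f\|^2\le40k+(t-1)I.
\]
By Cauchy--Schwarz, $\Ex[\ind_{n\ge t}\,q(\av_t)]\ge\Pr(n\ge t)^2/(40+(t-1)I/k)$. Summing over $t\le\lceil T/2\rceil$,
\[
\Xi:=\Ex\sum_{t\le n}q(\av_t)\ \ge\ \frac k{4I}\ln\Big(1+\frac{TI}{80k}\Big).
\]

\emph{Family 1.} Nothing is consumed. The reward is Bernoulli with mean $\frac VT(1-\varepsilon q)$, where $\varepsilon=k/(2\sqrt V)\le1/2$. The mean is linear in the context $(1,\av,1-\|\av\|^2/k)$, with weights
\[
\tfrac VT\big(1-\varepsilon-\varepsilon\|\zev\|^2/k,\ 2\varepsilon\zev/k,\ \varepsilon\big)\in[0,1]^m .
\]
We can take $I=4k/T$, so $\Xi=\Omega(T)$. The shortfall is at least $\frac VT\varepsilon\,\Xi=\Omega(m\sqrt V)$.

\emph{Families 2 and 3.} Every arm has reward $V/T$. The consumption is Bernoulli with mean $b+\lambda q\le1/2$, where $b=B/T$. The mean is linear in the context $(1,\ones-\av,\|\av\|^2/k)$, with weights
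\[
\big(b+\lambda(\|\zev\|^2-2\cdot\ones^\top\zev)/k,\ 2\lambda\zev/k,\ \lambda\big).
\]
The budget forces $b\,\Ex n+\lambda\Xi\le B$, so the shortfall $\frac VT(T-\Ex n)$ is at least $\frac VB\lambda\Xi$.

Family 2 has $\lambda=bk/\sqrt B\le b$. Then the weights lie in $[0,1]$ and we can take $I=8k/T$. The shortfall is $\Omega(mV/\sqrt B)$.

Family 3 has $\lambda=1/4$. Then the weight vector has norm at most $1$. Since $p\ge\lambda q$, we can take $I=2/k$. The shortfall is $\Omega\big(\frac VBm^2\ln(T/m^2)\big)$.
\end{proof}

\section{Gaussian widths}\label{app:width}

Below, $\g$ is a standard Gaussian vector, and $g,g_1,g_2,\ldots$ are independent standard Gaussian variables. Note that $1/\Ex|g|<1.3$.

\begin{proof}[Proof of Lemma~\ref{lem:width}]
(a) Homogeneity is clear. By Jensen's inequality, adding an independent centered vector cannot decrease $\Ex h$, so the width is monotone in $\Sigma$. The triangle inequality gives the rest.

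(b) The first claim holds because $\uv^\top\x\sim N(0,\|\x\|_\Sigma^2)$. For the second, let $\|\x\|=1$. Jensen's inequality, conditionally on $\g^\top\x$, gives $\Ex h(\Sigma^{1/2}\g)\ge\Ex|g|\cdot h(\Sigma^{1/2}\x)$.

(c) By (b), the map $\g\mapsto h(\Sigma^{1/2}\g)$ is Lipschitz with constant $1.3\,\wid_h(\Sigma)$. Gaussian concentration gives the moment bound. The Gaussian Poincar\'e inequality gives $\Ex h(\uv)^2\le2.69\,\wid_h(\Sigma)^2$. The Paley--Zygmund inequality then gives probability at least $1/(4\cdot2.69)>1/11$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Put $\uv_i=\Sigma\z_i$. Then
\[
\hat\w-\w=\sum_i\xi_i\uv_i-\Sigma\w/m,\qquad\sum_i\uv_i\uv_i^\top\preceq\Sigma\preceq mI.
\]
Since $\|\Sigma^{1/2}\w/m\|\le1$, Lemma~\ref{lem:width}(b) gives $h(\Sigma\w/m)\le1.3\,\wid_h(\Sigma)$.

For $a\ge0$ we have $\Pr(|g|>a)\ge e^{-a^2}/\sqrt2\ge2e^{-a^2-2}$. By \eqref{eq:tail} with $u=a^2+2$, we can couple $\xi_i$ with $g_i$, independently over $i$, so that
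\[
|\xi_i|\le\sqrt{2(g_i^2+2)}+\frac{g_i^2+2}{\sqrt\ell}\le\Lambda\,(|g_i|+2),\qquad\text{where }\Lambda=\sqrt2+\max_i\sqrt{(g_i^2+2)/\ell}.
\]
There are at most $e^\ell$ indices, so $\|\max_i|g_i|\|_{L^{2\ell}}\le\sqrt e\,\|g\|_{L^{2\ell}}=O(\sqrt\ell)$. Hence $\|\Lambda\|_{L^{2p}}=O(1)$.

Let $\varepsilon_i$ be independent random signs. We use two facts from \cite[Lemma 6.3 and Theorem 4.4]{LT91}. Symmetrization bounds the $L^p$ norm of $h(\sum_i\xi_i\uv_i)$ by twice that of $h(\sum_i\varepsilon_i|\xi_i|\uv_i)$. Contraction says that $\Ex h(\sum_i\varepsilon_ia_i\uv_i)^p$ is nondecreasing in each $|a_i|$. With Cauchy--Schwarz, they give
\[
\Big\|h\Big(\sum_i\xi_i\uv_i\Big)\Big\|_{L^p}\le2\|\Lambda\|_{L^{2p}}\Big\|h\Big(\sum_i\varepsilon_i(|g_i|+2)\uv_i\Big)\Big\|_{L^{2p}}\le O(1)\Big\|h\Big(\sum_ig_i\uv_i\Big)\Big\|_{L^{2p}}.
\]
In the last step, $\varepsilon_i|g_i|$ is standard Gaussian, and the term $\sum_i\varepsilon_i\uv_i$ is handled by Jensen's inequality given the signs. Parts (a) and (c) of Lemma~\ref{lem:width} finish the proof.
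\end{proof}

\section{Appendix for Section~\ref{sec:core}}\label{app:core}

We prove Theorem~\ref{th:core}. Imagine that the input continues after round $T$, so that every block and stage is completed. From $2\le\kappa\le\nu T$ we get
\begin{equation}\label{eq:params}
\frac1T\le\frac12\sqrt{\frac{\kappa\nu}T}\le\gamma_S\le\sqrt{\frac{\kappa\nu}T},\qquad S\le\log_2T,\qquad L_S\le\dots\le L_0\le\ell.
\end{equation}
From now on, $\x_t$ is the context \emph{selected} by the current block, even in a round with an override. Given the past and the current probe, the selection rule of round $t$ is a policy $\pi_t$. We write $\Ex_t$ for the corresponding conditional expectation.

\subsection*{Step 1: One block}

Consider a block of level $s$, and condition on its inputs and on the past. Drop the subscript $s$, number the rounds of the block $1,2,\ldots$, and let $\bar\pi_t=\frac1t\sum_{i\le t}\pi_i$. The definitions give
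\begin{equation}\label{eq:blockparams}
Q\ge\ell,\qquad \frac L\eta\le100\,Q,\qquad\frac\ell\eta\le100\,n(\nu+\gamma),\qquad\sigma^2\ge10^4\,n(\nu+\gamma)\ge\ell .
\end{equation}
We will assume that the inputs satisfy
\begin{equation}\label{eq:inputs}
\textstyle\Pr_X\big(\phi_X(\thv)>1\ \text{ or }\ \max_{\x\in A(X)}\|\x\|^2_{\Sigma_0}>1/\ell\big)\le2\gamma .
\end{equation}
Plain blocks do so trivially. Let $F$ be the set of $X$ for which neither the event in \eqref{eq:A1} nor the event in \eqref{eq:inputs} occurs. No reset happens when $X_t\in F$. Define
\[
H=\sup\big\{\Ex_\pi[\ind_F|\thv^\top\x|]:\Delta(\pi)\le\gamma\big\}.
\]

\begin{lemma}\label{lem:block}
For every block there is a random variable $U\ge0$, determined by the end of the block, with $\Pr(U>u)\le7de^{-u}$ for all $u\ge0$ and with the following property. Suppose that \eqref{eq:inputs} holds and that the estimates are $\beta$-accurate, where $\gamma\le\beta\le\gamma+\nu$. Then after any number $t$ of rounds of the block:
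\begin{enumerate}
\item[(a)] $t\Delta(\bar\pi_t)+tH\le30\,t\beta+4000\,Q\,(1+U/L)$.
\item[(b)] If $U\le\ell$, then $\sum_{i\le t}\w_j^\top\x_i\le\sigma^2$ for $0\le j\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Because $f_i(\zero)=0$, and because of the reset rule, $0\le f_i(\x_i)\le7$. Apply Lemma~\ref{lem:conc} with parameter $\eta$ to the lower tail of $f_i(\x_i)/7$, to both tails of each $\w_j^\top\x_i$, and to the upper tail of each $\min\{|\e_j^\top\x_i|,1\}$. Let $U$ be the least $u\ge0$ for which these $3d+4\le7d$ inequalities hold throughout the block. The tail bound on $U$ follows.

We will use $\eta\le1/100$, $\eta\nu\le\beta/100$ and $\Pr(X\notin F)\le3\beta$. Put $D=t\Delta(\bar\pi_t)$. We bound, from both sides, the quantity
\[
\Phi=\sum_{i\le t}\big(f_i(\x_i)+2\nu\|\lav_i\|_1\big)=\sum_{i\le t}|\thv^\top\x_i|+\sum_{i\le t}\hat\w_0^\top\x_i-2\sum_{i\le t}\lav_i^\top\q_i.
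\]

\emph{Lower bound.} Let $\Delta(\pi)\le\gamma$. By \eqref{eq:A2}, $\Ex_\pi[\ind_F|\e_j^\top\x|]\le1.01\beta$ for all $j$. On $F$ the selected context maximizes $f_i$, and elsewhere $f_i(\x_i)\ge0$. Since $\|\lav_i\|_1\le1$,
\[
\Ex_if_i(\x_i)\ge\Ex_\pi[\ind_Ff_i(\x)]\ge\Ex_\pi[\ind_F|\thv^\top\x|]+(r(\pi)-3\beta)-2\big(\nu\|\lav_i\|_1+\ex(\pi)\big)-3.03\beta.
\]
Now $r(\pi)-2\ex(\pi)\ge\rho-\beta$. Taking the supremum over $\pi$ gives $\Ex_if_i(\x_i)+2\nu\|\lav_i\|_1\ge\rho+H-8\beta$. By the definition of $U$, and since $\rho\le\nu$,
\begin{equation}\label{eq:Philow}
\Phi\ge(1-\eta)\,t(\rho+H-8\beta)-7U/\eta\ge t(\rho+0.99H-9\beta)-7U/\eta .
\end{equation}

\emph{Upper bound.} Let $P_j=\sum_{i\le t}\Ex_i[\w_j^\top\x_i]=t\,\Ex_{\bar\pi_t}[\w_j^\top\x]$. By \eqref{eq:gap}, $P_j\le t\nu+D$. The reset rule ensures $|\e_j^\top\x_i|\le3$, so $|\e_j^\top\x_i|\le3\min\{|\e_j^\top\x_i|,1\}$. Condition \eqref{eq:A2} holds for all policies, and hence for the random policy $\bar\pi_t$. So for every $j$,
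\begin{align*}
\Big|\sum_{i\le t}\w_j^\top\x_i-P_j\Big|+\sum_{i\le t}|\e_j^\top\x_i|
&\le\eta(t\nu+D)+3(1+\eta)\Big(t\beta+\frac D{100}\Big)+\frac{4U}\eta\\
&\le3.1\,t\beta+0.05\,D+4U/\eta\ =:\ \mathcal E .
\end{align*}
It follows that $\sum_iq_{i,j}\ge P_j-t\nu-\mathcal E$ and $\sum_iq_{i,j}^2\le3\sum_i|q_{i,j}|\le3(2t\nu+D+\mathcal E)$. Lemma~\ref{lem:prod} gives
\[
\sum_{i\le t}\lav_i^\top\q_i\ge t\,\ex(\bar\pi_t)-\mathcal E-3\eta(2t\nu+D+\mathcal E)-L/\eta .
\]
The total bonus is at most $Q+1\le2Q$. Also $\sum_i\hat\w_0^\top\x_i\le P_0+\mathcal E$ and $P_0-2t\,\ex(\bar\pi_t)=t\rho-D$. Hence
\begin{align*}
\Phi&\le2Q+t\rho-D+3.06\,\mathcal E+0.12\,t\beta+0.06\,D+2L/\eta\\
&\le2Q+t\rho-0.78\,D+10\,t\beta+13U/\eta+2L/\eta .
\end{align*}

Comparing with \eqref{eq:Philow}, we obtain
\begin{equation}\label{eq:master}
D+tH\le4Q+30\,t\beta+30(U+L)/\eta .
\end{equation}
With \eqref{eq:blockparams}, this proves (a). If $U\le\ell$, then \eqref{eq:master} and \eqref{eq:blockparams} give $D\le6034\,n(\nu+\gamma)$. Therefore
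\[
\sum_{i\le t}\w_j^\top\x_i\le1.01(n\nu+D)+\ell/\eta\le10^4\,n(\nu+\gamma)\le\sigma^2,
\]
which is (b).
\end{proof}

\subsection*{Step 2: The design of one epoch}

Fix an epoch $k$. Within it, $\Sigma$ decreases in the semidefinite order, so all its widths are nonincreasing. Let $\Sigma_{\rm scr}$ be its value at the end of screening, and let
\[
G=\{X:\wid_{\phi_X}(\Sigma_{\rm scr})\le\tau\}.
\]

\begin{lemma}\label{lem:screen}
The epoch makes at most $R$ overrides up to round $T$. The probability that screening ends by round $T$ with $\Pr_X(X\notin G)>\gamma_k/4$ is at most $e^{-\ell}$.
\end{lemma}

\begin{proof}
Each override multiplies $\det(m\Sigma^{-1})$, which starts at $1$, by at least $1+\tau^2/(cm)$. After $n\le T$ overrides, the trace of $m\Sigma^{-1}$ is at most $m(1+nm)$, so its determinant is at most $(1+nm)^m\le e^{m\ell}$. Hence $n\le2cm^2\ell/\tau^2=R$.

Suppose that $\wid_{\phi_{X_t}}(\Sigma)>\tau$ in some screening round, and write $\uv=\Sigma^{1/2}\g$. By Lemma~\ref{lem:width}(c) and symmetry, $\uv^\top\x'\ge\tau/2$ with probability at least $1/22$. Also $\|\g\|^2\le100m$ with probability at least $0.99$. If both occur, then $\|\x'\|_\Sigma^2\ge\tau^2/(400m)$ and there is an override.

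If $\Pr_X(X\notin G)>\gamma_k/4$, then by monotonicity every screening round had conditional probability at least $\gamma_k/120$ of an override. Apply Lemma~\ref{lem:conc} with $\eta=1/2$ and $u=\ell$. Outside an event of probability $e^{-\ell}$, there were then at least $cR/240-2\ell>R$ overrides. This is impossible if screening ends by round $T$.
\end{proof}

For the rest of this step, assume $\Pr_X(X\notin G)\le\gamma_k/4$. Define seminorms and target widths by
\[
h_s(\uv)=\sup\big\{\Ex_\pi[\ind_G|\uv^\top\x|]:\Delta(\pi)\le\gamma_s\big\},\qquad\omega_s=\frac{\gamma_s}{c\sqrt{L_s}} .
\]
The mixture that gives weight $(1+\Delta(\pi)/\gamma_s)^{-1}$ to $\pi$ and the rest to $\pi^*$ has gap at most $\gamma_s$. Hence, for every policy $\pi$,
\begin{equation}\label{eq:extend}
\Ex_\pi[\ind_G|\uv^\top\x|]\le h_s(\uv)\,\big(1+\Delta(\pi)/\gamma_s\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:chain}
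\wid_{h_0}(\Sigma_{\rm scr})\le\tau\le\omega_0,\qquad h_{s+1}\le h_s,\qquad\omega_s/2\le\omega_{s+1}.
\end{equation}

Call a probe of stage $s$ \emph{tame} if $\Ex_X[\ind_G\,\phi_X(\thv)^\ell]\le\gamma_s$. Since $\Sigma\preceq\Sigma_0$, we have $\Sigma\Sigma_0^{-1}\Sigma\preceq\Sigma\preceq\Sigma_{\rm scr}$. For $X\in G$, Lemma~\ref{lem:width} therefore gives
\[
\|\phi_X(\thv)\|_{L^\ell}\le c_0\sqrt\ell\cdot c^2\sqrt{L_s}\,\tau\le c_0/c\le1/e .
\]
By Markov's inequality, each probe is tame except with probability $e^{-\ell}/\gamma_s\le Te^{-\ell}$. For $X\in G$ and $\x\in A(X)$ we also have $\|\x\|_{\Sigma_0}\le1.3\tau\le1/\sqrt\ell$. As $s\le k$, every block with a tame probe satisfies \eqref{eq:inputs}.

\begin{lemma}[Width halving]\label{lem:stage}
Suppose that stage $s$ starts with $\gamma_s$-accurate estimates and with $\wid_{h_s}(\Sigma_0)\le\omega_s$. With probability at least $1-\delta_s$, it ends with $\wid_{h_s}(\Sigma)\le\omega_s/2$.
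\end{lemma}

\begin{proof}
Drop the subscript $s$, except on $\delta_s$. Consider a block of the stage that starts with $\wid_h(\Sigma)>\omega/2$. Applying $z\le\frac1{16}+4z^2$ to the eigenvalues of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ gives
\[
\Sigma\preceq\tfrac1{16}\Sigma_0+4\,\Sigma\Sigma_0^{-1}\Sigma .
\]
By Lemma~\ref{lem:width}(a), $\omega/2<\omega/4+2\,\wid_h(\Sigma\Sigma_0^{-1}\Sigma)$. Write the probe as $\thv=c^2\sqrt L\,\Sigma\Sigma_0^{-1/2}\g$. Then $\Ex h(\thv)>c^2\sqrt L\,\omega/8=c\gamma/8$, so $h(\thv)\ge c\gamma/16$ with probability at least $1/11$.

Each of the following four events fails with probability at most $0.01$:
\[
\|\g\|^2\le100m,\qquad\thv\text{ is tame},\qquad U\le L,\qquad\sum_i\|\x_i\|_{\Sigma_0}\le2\sum_i\Ex_i\|\x_i\|_{\Sigma_0}+5 .
\]
The sums run over the block, and the last event is Lemma~\ref{lem:conc} with $\eta=1$ and $u=5$. Call the block \emph{successful} if all four hold and $h(\thv)\ge c\gamma/16$. This has probability at least $1/11-0.04>1/20$. For a successful block of length $t$, Lemma~\ref{lem:block}(a) with $\beta=\gamma$ gives
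\begin{equation}\label{eq:succ}
t\Delta(\bar\pi_t)+tH\le10^4\,Q .
\end{equation}
We draw two conclusions about its observation $\z$.

\emph{The observation is large in the direction of the probe.} Since $\phi_X\le1+\phi_X^\ell$, tameness gives $\Ex_X[\ind_{G\setminus F}\,\phi_X(\thv)]\le3\gamma+\gamma$. Hence $H\ge h(\thv)-4\gamma>10^4\gamma$. By \eqref{eq:succ} we have $t<n$, so the block ended by reaching its quota. Thus $\thv^\top\z=\sigma^{-1}\sum_i|\thv^\top\x_i|\ge\sqrt L/100$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:progress}
\|\Sigma_0^{-1/2}\Sigma\z\|^2\ge\frac{(\thv^\top\z)^2}{c^4L\,\|\g\|^2}\ge\frac1{10^6c^4m}.
\end{equation}

\emph{The observation has small norm.} Every selected context has $\|\x_i\|_{\Sigma_0}\le1/\sqrt\ell$. Use this bound when $X_i\notin G$. When $X_i\in G$, use Lemma~\ref{lem:width}(b), and then \eqref{eq:extend} for the policy $\bar\pi_t$. This yields
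\[
\sum_i\Ex_i\|\x_i\|_{\Sigma_0}\le\frac{t\gamma}{\sqrt\ell}+1.3\,\wid_h(\Sigma_0)\Big(t+\frac{t\Delta(\bar\pi_t)}\gamma\Big)\le\frac Q{\sqrt L}+1.3(1+10^4)\,n\omega\le\frac{2Q}{\sqrt L}.
\]
Since $Q/\sqrt L\ge1$, we get $\|\z\|_\Sigma\le\|\z\|_{\Sigma_0}\le\sigma^{-1}(4Q/\sqrt L+5)\le1$.

Now consider the potential $\mathrm{tr}(\Sigma_0^{-1}\Sigma)$. It equals $m$ at the start of the stage, never increases, and stays positive. By the Sherman--Morrison formula, a successful block lowers it by
\[
\frac{\|\Sigma_0^{-1/2}\Sigma\z\|^2}{1+\|\z\|_\Sigma^2}\ge\frac1{2\cdot10^6c^4m}.
\]
So the stage has at most $2\cdot10^6c^4m^2$ successful blocks.

If the width exceeds $\omega/2$ at the end of the stage, it did so throughout. Then each of the $M$ blocks had conditional probability at least $1/20$ of success. By Lemma~\ref{lem:conc} with $\eta=1/2$, outside an event of probability $\delta_s$ there were at least $M/40-2\ln(1/\delta_s)\ge c^5m^2/40$ successes. For large $c$ this is a contradiction.
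\end{proof}

\subsection*{Step 3: Accuracy and total gap}

Let $J=\lfloor\log_2\alpha\rfloor$ and $s_0=S-J$. Then $2^J\gamma_S\le\alpha\sqrt{\kappa\nu/T}\le\nu\le1$. So $s_0\ge0$ and $\gamma_{s_0}\le\nu$. We track accuracy only down to level $s_0$. Regard the final phase of Algorithm~\ref{alg:core} as epoch $S$.

\begin{lemma}\label{lem:acc}
With probability at least $1-\delta/(2\alpha^2)$, the following holds up to round $T$. Every epoch $k$ uses $\gamma_{\min\{k,s_0\}}$-accurate estimates, and every block satisfies \eqref{eq:inputs}.
\end{lemma}

\begin{proof}
We use induction on $k$. The initial estimates are $\gamma_0$-accurate. Suppose that epoch $k<S$ starts with $\gamma_{\min\{k,s_0\}}$-accurate estimates. We exclude the failure event of Lemma~\ref{lem:screen}, and for each block we exclude the events that its probe is not tame or that $U>\ell$. Then Lemma~\ref{lem:block} applies to each block of the epoch, with $\beta=\gamma_{\min\{s',s_0\}}$ at level $s'$. In particular, part (b) holds for every block.

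Let $s=\min\{k+1,s_0\}$. Apply Lemma~\ref{lem:stage} to stages $0,\ldots,s-1$ in turn, using \eqref{eq:chain} and excluding their failure events. At the end of the epoch, $\wid_{h_s}(\Sigma)\le\omega_s$.

Now condition on the history before the epoch, on all later context matrices, and on all standard Gaussian vectors drawn by the algorithm. No choice made during the epoch uses an outcome from that epoch. So the conditioning determines the arms played in the epoch, the vectors $\z_i$, the final $\Sigma$, the set $G$, the seminorm $h_s$, and all the events excluded above. The outcomes of different rounds remain independent, with means $\w_j^\top\x$ for the context $\x$ played. Different observations use disjoint sets of rounds, so for each $j$ their noises are independent and centered.

The noise of an override lies in $[-1,1]$, so it satisfies \eqref{eq:tail}. For a block with noise scale $\sigma$, the noise is a sum of independent terms bounded by $1/\sigma\le1/\sqrt\ell$. Its variance is at most $\sigma^{-2}\sum_t\w_j^\top\x_t\le1$, by Lemma~\ref{lem:block}(b). So it satisfies \eqref{eq:tail} by Bernstein's inequality. We need only consider epochs that end by round $T$, and these have at most $T\le e^\ell$ observations. Thus Lemma~\ref{lem:ridge} applies to the new errors $\e_j$.

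Take $h=h_s$ and $p=L_s$ in that lemma. By Markov's inequality, except with probability $(d+1)e^{-L_s}\le\delta_s$,
\[
h_s(\e_j)\le e\,c_0\sqrt{L_s}\,\omega_s\le\gamma_s/100\qquad\text{for all }j.
\]
Together with \eqref{eq:extend} and $\Pr_X(X\notin G)\le\gamma_k/4\le\gamma_s/2$, this gives \eqref{eq:A2} with $\beta=\gamma_s$.

Next take $h=\phi_X$ for $X\in G$, and $p=\ell$. This gives $\Ex\,\phi_X(\e_j)^\ell\le(c_0\sqrt\ell\,\tau)^\ell\le e^{-\ell}$. By Fubini's theorem and Markov's inequality, except with probability $4dTe^{-\ell}$,
\[
\textstyle\Pr_X\big(X\in G\text{ and }\max_j\phi_X(\e_j)>1\big)\le\gamma_s/2 .
\]
This gives \eqref{eq:A1} with $\beta=\gamma_s$ and completes the induction step.

It remains to add up the excluded probabilities. An event of probability $\delta_{S-i}$ is excluded only for $i\ge J$, and then at most $i+1$ times over all epochs. These events contribute at most
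\[
\frac\delta{20}\sum_{i\ge J}(i+1)8^{-i}\le\frac\delta{20}\cdot\frac43\cdot4^{-J}\le\frac{0.27\,\delta}{\alpha^2}.
\]
There are at most $4T$ other events, two per block and two per epoch, each of probability at most $7dTe^{-\ell}$. Since $\alpha^2\le T$, they contribute at most $0.01\,\delta/\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:core}]
Let $b$ range over the blocks that start by round $T$, and write $Q_b,L_b,U_b$ for their quantities. Plain blocks run to full length, except for the last one of each level. Stage $s$ occurs in $S-s$ epochs. Hence $\sum_bQ_b$ is at most the deterministic number
\[
\mathcal Q=\sum_{s=0}^S(S-s+1)M_sQ_s+S(cR+1)+T\gamma_S .
\]
For $s=S-i$, we have
\[
Q_s\le\frac{L_s\nu}{\gamma_s}+\ell+1,\qquad M_sL_s=O\big(\kappa(i+1)^2\big),\qquad\frac\nu{\gamma_s}\le2^{1-i}\sqrt{\frac{\nu T}\kappa},\qquad M_s=O(m^2+\ell).
\]
Since $\sum_i(i+1)^32^{-i}=O(1)$ and $S\le\ell$, it follows that $\mathcal Q=O(\sqrt{\kappa\nu T}+m^2\ell^4)$.

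Put $U_b'=\max\{U_b-L_b,0\}$. Given the past, $\Pr(U_b'>u)\le e^{-u}$, so $\Ex e^{zU_b'}\le e^{2z}$ for $0\le z\le1/2$. Taking $z=Q_b/(2\mathcal Q)$ for block $b$ gives $\Ex\exp\big(\sum_bQ_bU_b'/(2\mathcal Q)\big)\le e$. So, except with probability $\delta/(4\alpha^2)$,
\[
\sum_bQ_bU_b'\le2\mathcal Q\Big(1+\ln\frac{4\alpha^2}\delta\Big)\le2\alpha L_S\mathcal Q,\qquad\text{and hence}\qquad\sum_bQ_b\Big(1+\frac{U_b}{L_b}\Big)\le4\alpha\mathcal Q .
\]

Now let $\bar\pi_t$ denote the average of $\pi_1,\ldots,\pi_t$ from the start of the run. On the event of Lemma~\ref{lem:acc}, Lemma~\ref{lem:block}(a) applies to each block, with $\beta=\gamma_{\min\{s,s_0\}}\le\gamma_s+\gamma_{s_0}$ at level $s$. Sum over the blocks and use the convexity of $\Delta$. For all $t\le T$,
\[
t\Delta(\bar\pi_t)\le30(\mathcal Q+T\gamma_{s_0})+16000\,\alpha\mathcal Q=:\mathcal R',\qquad\mathcal R'=O\big(\alpha(\sqrt{\kappa\nu T}+m^2\ell^4)\big).
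\]
By \eqref{eq:gap}, $|t\,r(\bar\pi_t)-t\rho|\le\mathcal R'$ and $t\,v_j(\bar\pi_t)\le t\nu+\mathcal R'$.

The model draws outcomes for all arms, so the outcomes of the selected arms are defined even in rounds with an override. Their conditional means add up to $t\,r(\bar\pi_t)$ and $t\,\cv(\bar\pi_t)$. Apply Lemma~\ref{lem:conc} to both tails of each of the $d+1$ coordinates, with
\[
\eta=\alpha\sqrt{\kappa/(\nu T)}\le1,\qquad u=\ln(16d\alpha^2/\delta)\le2\alpha^2\kappa .
\]
Except with probability $\delta/(4\alpha^2)$, all deviations up to round $T$ are at most $\mathcal R'+3\alpha\sqrt{\kappa\nu T}$. Finally, the played and selected arms differ in at most $SR=O(m^2\ell^4)$ rounds, each of which changes each sum by at most $1$. The three failure probabilities add up to $\delta/\alpha^2$.
\end{proof}

\section{Appendix for Section~\ref{sec:Z}}\label{app:Z}

\begin{proof}[Proof of Theorem~\ref{th:full}]
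A pull consumes at most one unit of each resource, so the exit rule enforces the budget. Replacing $B$ by $\min\{B,T\}$ changes neither $\OPT$ nor $N$. The regret never exceeds $\OPT$, so we may assume that $\alpha\epsilon$ is below a sufficiently small absolute constant. In particular,
\[
4\alpha^2\kappa\le N\le T,\qquad2\ell\,\Gamma\le N .
\]
We analyze the run without the exit rule, and then check that the rule does not apply too early.

\emph{The tests.} Let $Z^*=\OPT/B$. Initially $Z=T/B\ge Z^*$. Consider a test with $Z\ge Z^*$. Assumption~\ref{as:norm} holds, and $\nu\ge N/T$ by \eqref{eq:scale}, so $T_Z\le2\Gamma T/N\le T$. For the inputs of the test, the two quantities in \eqref{eq:kappa} are $O(m^2\ell^2)$ and $O(\ell)$. Since $\nu T_Z\ge\Gamma$ and $c_1$ is large, Theorem~\ref{th:core} applies with $\alpha=1$ and gives $\mathcal R\le\nu T_Z/8$, except with probability $\delta/(2T^2)$.

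On this event, \eqref{eq:scale} shows that the total scaled reward, divided by $\nu T_Z$, is within $1/8$ of $Z^*/Z$. If the test halves $Z$, then $Z^*/Z\le1/2$, so the inequality $Z\ge Z^*$ is preserved. If it leaves the loop, then $Z\le4Z^*$. In the original units, the test consumes at most $\frac98T_ZB/T$ of each resource.

Since $\OPT\ge1$, there are at most $1+\log_2T\le\min\{\ell,T\}$ tests. They all behave as above, except with probability $\delta/(2T)\le\delta/(2\alpha^2)$. Together they last at most $2\ell\,\Gamma T/N=O(\epsilon T)$ rounds and consume $O(\epsilon B)$ of each resource. They end with $Z^*\le Z\le4Z^*$.

\emph{The final run.} Replacing $\delta$ by $\delta/2$ multiplies $\kappa$ by at most $4$, and $\nu T\ge N$. So Theorem~\ref{th:core} applies with the given $\alpha$. Except with probability $\delta/(2\alpha^2)$, its conclusion holds with $\mathcal R=O(\alpha\epsilon)\,\nu T$. In the original units, for every $t\le T$, the first $t$ rounds of this run consume at most
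\[
\frac tT\,B+O(\alpha\epsilon)\,B
\]
of each resource. They earn at least
\[
\frac tT\,\OPT-O(\alpha\epsilon)\,ZB\ \ge\ \frac tT\,\OPT-O(\alpha\epsilon)\,\OPT .
\]

Take $t=\lfloor(1-c_2\alpha\epsilon)T\rfloor$ for a sufficiently large absolute constant $c_2$, and note that $1/T\le1/B\le\epsilon$. The tests and these $t$ rounds then fit within the horizon, and together they consume at most $B-1$ of each resource. So the exit rule does not interrupt them. Rewards are nonnegative, so the total reward is at least $(1-O(\alpha\epsilon))\,\OPT$.
\end{proof}

\end{document}
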